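# Sample-Size Thresholds for the Convergence of Heterogeneous Bounded Confidence Dynamics with Random Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$ agents with opinions in the unit ball of $\mathbb R^d$ and confidence bounds in $[r,R]$, where $0<r<\min\{R,1\}$. At every step each agent samples exactly $k\le n-2$ others at random and averages its opinion with the sampled opinions within its bound. We show that the guarantee of convergence is lost at a critical sample size, governed by $\theta=r/\min\{R,2-r\}$. For $d=1$, $R\ge 2r$ and $n\ge18/r^2$, the critical size is $(1+\theta)n/2$, up to an additive error $7/r$. Below it, the opinions freeze in finite time almost surely, for all initial states and all bounds in $[r,R]$. Above it, for suitable bounds and an open set of initial states, they almost surely fail to converge. For $d\ge2$ and $n$ large in terms of $d$ and $r$, the critical size is $\theta^{(d-1)/2}n$, up to factors depending only on $d$.

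## 1 Introduction

In a bounded confidence (BC) model, an agent is influenced only by opinions close to its own (Bernardo et al., 2024). The two standard models differ in how many people an agent hears. In the model of Deffuant et al. (2000), called the DW model, it hears one random partner. In the model of Hegselmann and Krause (2002), called the HK model, it hears everybody.

With a common confidence bound, both models converge. With heterogeneous bounds they behave differently. The heterogeneous DW model converges almost surely (a.s.) (Chen et al., 2020, 2024). The heterogeneous HK model was conjectured to converge (Mirtabatabaei and Bullo, 2012), but Etesami and Touri (2026) found a periodic orbit with six agents.

Random interactions give models between these two. Fotakis et al. (2016) let each agent consult a random sample of prescribed size and proved convergence for a common confidence bound. Cheng et al. (2024) proved finite-time convergence for heterogeneous bounds in every dimension. They assume that every directed interaction graph, from the empty one to the complete one, has probability bounded away from zero. They close by asking what happens when the number of agents that one can interact with is limited.

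If agents may leave their allowance unused, convergence persists for a simple reason (Remark 2). This paper treats the case in which every agent samples exactly $k$ others, and finds a phase transition. Let the opinions lie in the unit ball and the bounds in $[r,R]$, and let $n$ be large.

- On the line, if $R\ge2r$, we locate the largest sample size that guarantees convergence up to an error independent of $n$. The critical fraction $k/n$ is $(R+r)/(2R)$ if $R+r\le2$, and $1/(2-r)$ otherwise. In particular, hearing half of a large population is always safe.
- In dimension $d\ge2$, the critical fraction has order $(r/\min\{R,1\})^{(d-1)/2}$. Thus, with two or more topics, no fixed fraction is safe for all confidence bounds.

These thresholds concern convergence from every initial state. We know of no earlier threshold of this kind for a heterogeneous BC model.

The examples above the threshold are random versions of a known configuration, in which an open-minded agent sits between closed-minded clusters (Lorenz, 2010; Mirtabatabaei and Bullo, 2012). The main work is to prove that no configuration obstructs convergence at a smaller sample size. The argument of Cheng et al. (2024) merges clusters in pairs, with each pair shielded from all other agents. That is impossible here, because an agent that trusts most of the population cannot avoid averaging with many of them.

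Section 2 defines the model and states the results, Section 3 proves them, and Section 4 lists what remains open.

## 2 Our model and main results

### 2.1 Preliminaries and assumptions

Let $\mathcal V=\{1,\dots,n\}$ with $n\ge3$. Agent $i$ has an opinion $x_i(t)\in\mathbb R^d$ with Euclidean norm $\|x_i(0)\|\le1$, and a confidence bound $r_i\in[r,R]$. We assume $0<r<1$ and $R>r$, and put
$$\rho:=\min\{R,2-r\},\qquad \theta:=r/\rho\in(0,1).$$
Distances never exceed $2$, so $R\ge2$ amounts to having no upper limit on the bounds.

Fix $1\le k\le n-2$. At time $t$, agent $i$ draws a *sample* $\mathcal S_i(t)\subseteq\mathcal V\setminus\{i\}$ of size $k$. It therefore misses
$$m:=n-1-k$$
of the other agents. A *profile* is a choice of one sample for each agent. We assume that there is $\delta>0$ such that, for every profile $\mathcal S$ and every $t$,
$$\mathbb P\big(\mathcal S(t)=\mathcal S\mid x(0),\mathcal S(0),\dots,\mathcal S(t-1)\big)\ge\delta. \tag{1}$$

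**Example 1.** Independent uniform samples satisfy (1) with $\delta=\binom{n-1}{k}^{-n}$.

### 2.2 A heterogeneous BC model with fixed sample size and main results

Agent $i$ *trusts* $j\ne i$ if $\|x_i-x_j\|\le r_i$. Let $\mathcal T_i$ be the set of agents that $i$ trusts. The *fixed sample bounded confidence (FSBC)* system is
$$x_i(t+1)=\frac{x_i(t)+\sum_{j\in\mathcal N_i(t)}x_j(t)}{1+|\mathcal N_i(t)|},\qquad \mathcal N_i(t):=\mathcal S_i(t)\cap\mathcal T_i(t). \tag{2}$$
The excluded value $k=n-1$ would give the HK model.

A *cluster* is a maximal set of agents with the same opinion. A state is *frozen* if no agent trusts an agent outside its cluster. Equivalently, $x_i=x_j$ or $\|x_i-x_j\|>\max\{r_i,r_j\}$ for all $i,j$. Frozen states never change. Let $\tau$ be the first time at which the state is frozen. We consider two incompatible properties.

**(C)** There is an integer $T=T(n,d,r)$ such that, for all bounds in $[r,R]$ and all initial states, $\tau<\infty$ a.s. and
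$$\mathbb P(\tau>t)\le(1-\delta^T)^{\lfloor t/T\rfloor},\qquad \sum_{i=1}^n\mathbb E\|x_i(t)-x_i(\tau)\|^2\le4n(1-\delta^T)^{\lfloor t/T\rfloor}.$$

**(N)** For $r_1=R$ and $r_2=\dots=r_n=r$, there is a nonempty open set of initial states from which $x_1(t)$ a.s. has no limit.

**Theorem 1 (Critical sample size on the line).** *Consider the FSBC system under (1), with $d=1$.*

*(i) If $R\ge2r$, $n\ge18/r^2$ and $k\le\frac{1+\theta}{2}\,n-\frac7r$, then (C) holds.*

*(ii) If $\frac{1+\theta}{2}\,n<k\le n-2$, then (N) holds.*

**Remark 1.** For $r<R<2r$ we do not determine the threshold exactly. Part (ii) still applies, and our proof gives part (i) with $(1+\theta)/2$ replaced by $(2R-r)/(3R-2r)$. Both fractions tend to $1$ in the homogeneous limit $R\to r$.

**Theorem 2 (Critical sample size in higher dimensions).** *For each $d\ge2$ there are constants $c_d,C_d>0$ such that the following holds for the FSBC system under (1), whenever $n\ge C_dr^{-d-1}$.*

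*(i) If $k\le c_d\,\theta^{(d-1)/2}n$, then (C) holds.*

*(ii) If $C_d\,\theta^{(d-1)/2}n\le k\le n-2$, then (N) holds.*

In the model of Cheng et al. (2024), one agent that trusts everybody forces consensus. Here this depends on the sample size.

**Corollary 1 (Almost sure consensus).** *Assume (1), and let $d=1$, $n\ge18/r^2$ and $r_1\ge2$.*

*(i) If $k\le\frac n{2-r}-\frac7r$, then consensus is reached in finite time a.s. from every initial state.*

*(ii) Let $\frac n{2-r}<k\le n-2$ and $r_2=\dots=r_n=r$. If $x(0)$ has a positive density on $[-1,1]^n$, then with positive probability the opinions do not converge.*

## 3 Proof of main results

As in Cheng et al. (2024), we use the method of Chen (2017) and regard the random input as a control. The *controlled system* is (2) with the profiles chosen freely. The phrase "in bounded time" means within a number of steps that depends only on $n$, $d$ and $r$. The proof has four parts.

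- Lemma 1 reduces (C) to freezing the controlled system in bounded time.
- Lemmas 2–4 do this when nobody is forced to move, or when $k+2$ agents are close together.
- Lemmas 5–8 treat the line, where we cannot count on assembling such a group. The threshold comes from Lemma 6.
- Lemmas 9 and 10 assemble $k+2$ agents in higher dimensions.

### 3.1 Connection between the FSBC system and the controlled system

**Lemma 1.** *Suppose that, for all bounds in $[r,R]$, the controlled system can be frozen from every state within $T$ steps. Then (C) holds.*

*Proof.* At each time $jT$, take the first sequence of $T$ profiles, in a fixed ordering, that freezes the current state. By (1), it occurs next with conditional probability at least $\delta^T$. This gives the tail bound. The mean-square bound follows because $\|x_i(t)-x_i(\tau)\|^2$ is at most $4$ and vanishes when $\tau\le t$. ∎

An agent can fill its sample with agents that it does not trust. Hence it can average with a set $\mathcal N\subseteq\mathcal T_i$ exactly when
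$$|\mathcal N|\le k\quad\text{and}\quad|\mathcal T_i\setminus\mathcal N|\le m. \tag{3}$$
Call $i$ *free* if $|\mathcal T_i|\le m$, and *constrained* otherwise. The *diameter* of a set of agents is that of their opinions. Condition (3) permits the following moves.

- **(A1)** Any agent can average with any $k$ agents that it trusts.
- **(A2)** A free agent can stay where it is, or move halfway to any agent that it trusts.
- **(A3)** Let $\mathcal U\ni i$ have diameter at most $r$. Suppose that $|\mathcal U|\ge k+1$, or that $i$ trusts at most $m$ agents outside $\mathcal U$. Then $i$ can average with any $\min\{k,|\mathcal U|-1\}$ other members of $\mathcal U$. If $\mathcal U$ has a common opinion, this lets $i$ stay.

### 3.2 Merging clusters

**Lemma 2 (Merging step).** *Suppose that (A3) applies to every member of $\mathcal U$. Let $\mathcal G$ be a largest subset of $\mathcal U$ with a common opinion $y$, and assume $\mathcal G\ne\mathcal U$. There is a step in which the members of $\mathcal U$ average only inside $\mathcal U$, and after which more than $|\mathcal G|$ of them agree. If $|\mathcal G|\ge k+1$ and $j\in\mathcal U\setminus\mathcal G$, this step can give $\mathcal G\cup\{j\}$ the opinion $(ky+x_j)/(k+1)$.*

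*Proof.* If $|\mathcal G|\le k$, let any $\min\{k+1,|\mathcal U|\}$ members average with each other. Otherwise, let $j$ average with $k$ members of $\mathcal G$, and let each member of $\mathcal G$ average with $j$ and $k-1$ other members of $\mathcal G$. In both cases, the remaining members of $\mathcal U$ make any move allowed by (A3). ∎

The next proof adapts the shuttling argument of Chen et al. (2020) and Cheng et al. (2024).

**Lemma 3 (Free agents).** *Let $\mathcal W\subseteq\mathcal V$. Using only the moves (A2) inside $\mathcal W$, one reaches in bounded time a state in which either some member of $\mathcal W$ is constrained, or no member of $\mathcal W$ trusts a member of $\mathcal W$ with a different opinion.*

*Proof.* Stop as soon as a member is constrained. Group the members of $\mathcal W$ by opinion. Suppose that $i$ belongs to a group $\mathcal C$ and trusts a group $\mathcal C'$ at distance $D>0$. All other groups stay.

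If $D\le r$, the two groups meet at their midpoint in one step. Otherwise, $i$ halves its distance to $\mathcal C'$ until that distance lies in $(r/2,r]$, and then $i$ and $\mathcal C'$ meet at their midpoint. If $\mathcal C=\{i\}$, the groups have merged. If not, $\mathcal C'\cup\{i\}$ and $\mathcal C\setminus\{i\}$ are at distance less than $D-r/4$, and $i$ trusts the latter group. Repeat with these two groups.

After at most $8/r+1$ repetitions, the number of distinct opinions in $\mathcal W$ has decreased. This can happen at most $n$ times. ∎

**Lemma 4 (A large group).** *If some $k+2$ agents have diameter at most $r$, then the controlled system can be frozen in bounded time.*

*Proof.* Lemma 2 produces a cluster $\mathcal H$ with $|\mathcal H|\ge k+2$. It suffices to show that, in bounded time, we can freeze the system or produce a larger cluster.

*Case 1: an agent $j\notin\mathcal H$ trusts $\mathcal H$.* Let every agent sample $k$ members of $\mathcal H$. Then $\mathcal H$ stays, and the distance from $j$ to $\mathcal H$ is divided by $k+1$. Repeat until it is at most $r$, and apply Lemma 2 to $\mathcal H\cup\{j\}$.

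*Case 2: no outsider trusts $\mathcal H$, but some $i\in\mathcal H$ trusts an outsider $j$.* Then $\|x_i-x_j\|>r$. Let $i$ average once with $j$ and $k-1$ members of $\mathcal H$. While $i$ is farther than $r$ from $\mathcal H\setminus\{i\}$, let it average with $k$ members of that set. Meanwhile all other agents sample inside $\mathcal H\setminus\{i\}$, so they stay. The distance from $i$ to $\mathcal H\setminus\{i\}$ is now in $(r/(k+1),r]$.

Apply Lemma 2 to $\mathcal H$, with the outsiders sampling as before. This reunites $\mathcal H$ at a point closer to $x_j$ by at least $r/(k+1)^2$. Agent $i$ still trusts $j$, so repetition leads to Case 1 in bounded time.

*Case 3: there is no trust between $\mathcal H$ and its complement.* Each outsider trusts at most $n-1-|\mathcal H|<m$ agents, so it is free. Let $\mathcal H$ stay, and apply Lemma 3 to the outsiders. In bounded time, the system freezes or one of Cases 1 and 2 arises. ∎

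### 3.3 Design of the control algorithm on the line

In this subsection $d=1$ and $R\ge2r$. Put
$$K:=\lceil4/r\rceil,\qquad h:=m-K,\qquad\beta:=\frac{1-\theta}2=\frac{\rho-r}{2\rho},$$
and assume
$$k\ge K,\qquad h\ge\beta n+1. \tag{4}$$

For a constrained agent $i$, put $s_i:=\min\{k,|\mathcal T_i|-h\}$ and $g_i:=|\mathcal T_i|-s_i$. Then
$$s_i\ge K,\qquad h\le g_i\le m.$$
A *standard set* of $i$ is any subset of $\mathcal T_i$ of size $s_i$. By (3), agent $i$ can average with any standard set. Let $y_i^-$ and $y_i^+$ be its new opinions when it uses the $s_i$ lowest and the $s_i$ highest trusted agents. Every other standard set gives a value between them. Exchanging one member of a standard set changes the new opinion by at most $2/(s_i+1)<r/2$.

For the homogeneous HK model on the line, convergence can be proved by showing that the extreme group moves inward or splits off (Blondel et al., 2009; Bhattacharyya et al., 2013). We also work from the extremes. However, a group that has split off may still attract others, so it must be kept in the description of the state.

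A *frame* is a partition $(\mathcal P^-,\mathcal Q,\mathcal P^+)$ of $\mathcal V$ with the two properties below. The agents of $\mathcal P^-\cup\mathcal P^+$ are *parked*, and those of $\mathcal Q$ are *active*. Let $a$ be the largest opinion in $\mathcal P^-$ and $b$ the smallest in $\mathcal P^+$, with $a=-\infty$ or $b=+\infty$ if the set is empty.

- All active opinions lie in $J:=[a+r/n,\ b-r/n]$.
- Each parked agent trusts at most $m$ parked agents outside its cluster.

A step is *legal* if the parked agents stay and the active opinions remain in $J$. A state is an *exit* of the frame if at least one of the following holds.

- **(E1)** A parked agent trusts an active agent.
- **(E2)** A constrained active agent $i$ has $y_i^->b-r/n$ or $y_i^+<a+r/n$.
- **(E3)** No active agent trusts an agent outside its cluster.

We will show that every frame can be driven to an exit. For the frame $(\emptyset,\mathcal V,\emptyset)$, the exits are exactly the frozen states.

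If (E1) fails, then all active opinions lie in $(a+r,b-r)$, and the parked agents can stay by (A3). Call a state *regular* if it is not an exit and
$$a+r<y_i^-\le y_i^+<b-r\quad\text{for every constrained active agent } i. \tag{5}$$

**Lemma 5.** *From a state that is not regular, an exit is reached in at most one legal step.*

*Proof.* Assume that the state is not an exit. Suppose that a constrained active agent has $y_i^-\le a+r$. Since (E2) fails, $y_i^+\ge a+r/n$. Pass from the lowest standard set to the highest by single exchanges. The first resulting opinion that is at least $a+r/n$ is either $y_i^-$ or less than $a+r/n+r/2$. So $i$ can move into $[a+r/n,a+r]\subseteq J$. Likewise, an agent with $y_i^+\ge b-r$ can move into $[b-r,b-r/n]\subseteq J$.

Let every agent that violates (5) make such a move. The other constrained active agents use any standard set, and all remaining agents stay. This step is legal and produces (E1). ∎

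A constrained active agent is *pulled to the right* if all its standard sets meet $\mathcal P^+$, that is, if it trusts more than $g_i$ members of $\mathcal P^+$. Being pulled to the left is defined in the same way with $\mathcal P^-$. The next lemma shows that, below the threshold, a pulled agent can still move to the left of the largest active opinion.

**Lemma 6 (Threshold inequality).** *Let $|\mathcal P^+|\le|\mathcal P^-|$. In a regular state, every agent $i$ that is pulled to the right satisfies*
$$y_i^-\le\max_{j\in\mathcal Q}x_j-\frac rn. \tag{6}$$

*Proof.* Since $i$ is pulled, $|\mathcal P^-|\ge|\mathcal P^+|>h$. Put $z:=\max_{j\in\mathcal Q}x_j$ and $D:=b-z$. Then $r<D\le b-x_i\le r_i\le R$. Also $z>a+r$, so $D<2-r$. Hence $r<D\le\rho$.

Let $p:=\min\{h,|\mathcal T_i\cap\mathcal P^-|\}$. At least $h-p$ members of $\mathcal P^-$ are not trusted by $i$, and a standard set omits at least $h$ trusted agents. Therefore
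$$s_i+1\le n-2h+p. \tag{7}$$

The quantity $(s_i+1)(y_i^+-y_i^-)$ is the sum of the $g_i$ highest trusted opinions minus the sum of the $g_i$ lowest. The $g_i$ highest are at least $b$.

None of the $g_i$ lowest trusted agents belongs to $\mathcal P^+$. Otherwise the highest standard set would lie in $\mathcal P^+$, giving $y_i^+\ge b-2/(s_i+1)>b-r$, contrary to (5). So their opinions are at most $z$, and at least $p$ of them are at most $a<z-r$. Thus
$$(s_i+1)(y_i^+-y_i^-)\ge hD+pr. \tag{8}$$

Suppose that (6) fails. By (5), $y_i^+-y_i^-<D-r+r/n$. Together with (7) and (8), this gives
$$hD<(n-2h)(D-r)+p(D-2r)+r. \tag{9}$$

If $p=h$ or $D\ge2r$, we may replace $p$ by $h$ in (9). The result is $2hD<n(D-r)+r$. Since $D\le\rho$, we get $h<\beta n+1/2$, contrary to (4).

Otherwise $p<h$ and $D<2r$. Dropping the term $p(D-2r)$ in (9) gives
$$h<n\varphi(D)+1,\qquad\varphi(D):=\frac{D-r}{3D-2r},$$
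and $\varphi$ is increasing for $D\ge r$. If $\rho\ge2r$, then $\varphi(D)\le\varphi(2r)=1/4\le\beta$.

If $\rho<2r$, then $\rho=2-r$ because $R\ge2r$. As $p<h$, agent $i$ fails to trust some member of $\mathcal P^-$, so $D\le r_i<1+x_i$. Also $D\le1-x_i$. Hence $D<1$ and
$$\varphi(D)\le\frac{1-r}{3-2r}\le\frac{1-r}{2-r}=\beta.$$
In both cases $h<\beta n+1$, contrary to (4). ∎

This is the only place where $R\ge2r$ is used. If $R<2r$, take $\beta:=\varphi(R)$ in (4). Then $(D-r)/(2D)$ and $\varphi(D)$ are both at most $\beta$ for $r<D\le R$, so the lemma still holds. This will give Remark 1.

Say that a state *leans right* if the active cluster $\mathcal U$ with the largest opinion trusts only agents of $\mathcal U\cup\mathcal P^+$, and no other active agent trusts an agent outside its own cluster. The *default move* of a constrained active agent is to go to $y_i^-$. The default move of every other agent is to stay.

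---

**Algorithm 1: Leftward sweep of a frame**

Before each operation, stop if the state is not regular or leans right. Agents that receive no instruction make the default move.

**Step 1.** Start a *round*: set $z:=\max_{j\in\mathcal Q}x_j$ and $\mathcal U:=\{j\in\mathcal Q:x_j\ge z-r\}$.

**Step 2.** While $\mathcal U\ne\emptyset$, perform the first operation that applies.

- **(a)** *Some $i\in\mathcal U$ is pulled to the right, or trusts an agent $j\notin\mathcal U\cup\mathcal P^+$.* Make one step. If $i$ is pulled, it makes the default move. Otherwise choose such a $j$ with $x_j\ge a$. If $i$ is free, it averages with $j$. If $i$ is constrained, it uses a standard set that contains $j$ and avoids $\mathcal P^+$. Then delete from $\mathcal U$ every agent that was pulled to the right or averaged with an agent outside $\mathcal U$.
- **(b)** *The members of $\mathcal U$ do not all agree.* Make one merging step in $\mathcal U$ (Lemma 2).
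- **(c)** *Otherwise,* drive the frame $(\mathcal P^-,\mathcal Q\setminus\mathcal U,\mathcal U\cup\mathcal P^+)$ to one of its exits.

**Step 3.** Return to Step 1.

---

**Lemma 7.** *Consider a frame with $\mathcal Q\neq\emptyset$. Assume that every frame with fewer active agents can be driven to an exit by legal steps in bounded time. Assume also that, in every regular state reachable by legal steps, (6) holds for all agents pulled to the right. Then Algorithm 1 makes only legal steps and stops in bounded time.*

*Proof.* We claim that, after $\ell$ operations of types (a) and (b) in a round,
$$z-r\le x_j\le z\quad(j\in\mathcal U),\qquad x_j\le z-rn^{-\ell-1}\quad\big(j\in\mathcal P^-\cup(\mathcal Q\setminus\mathcal U)\big). \tag{10}$$
This is true at the start of the round.

*Operations (a) and (b).* In (a), a choice with $x_j\ge a$ exists, since an active agent that trusts a member of $\mathcal P^-$ also trusts those at $a$. The required standard set exists because $i$ is not pulled. In (b), each member of $\mathcal U$ trusts only agents of $\mathcal U\cup\mathcal P^+$. It is free or not pulled, so it trusts at most $m$ agents of $\mathcal P^+$. Thus Lemma 2 applies. Both operations are legal, by (5) and because the active opinions lie in $(a+r,b-r)$.

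A pulled agent moves to at most $z-r/n$, by (6). Every other active agent moves to an average of at most $n$ opinions, none above $z$. If it is outside $\mathcal U$ after the operation, one of these opinions came from outside $\mathcal U$. If it remains in $\mathcal U$, all of them came from $\mathcal U$. Hence (10) holds with $\ell+1$.

*Operation (c).* Here $\mathcal U$ has a common opinion $u\in[z-r,z]$. Each of its members trusts no agent outside $\mathcal U\cup\mathcal P^+$, and at most $m$ agents of $\mathcal P^+$. The other active opinions are at most $z$ and farther than $r$ from $u$, so they are below $u-r$. The new triple is therefore a frame. Its legal steps are legal for the original frame, and they keep $\mathcal Q\setminus\mathcal U$ at or below $u-r/n$. So (10) is preserved.

We next show that after (c), either the algorithm stops or (a) applies. Suppose that the state is regular for the original frame, and that no member of $\mathcal U$ trusts an agent of $\mathcal Q\setminus\mathcal U$. Then (E1) fails for the new frame, and all of $\mathcal Q\setminus\mathcal U$ lies below $u-r$.

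Let $i\in\mathcal Q\setminus\mathcal U$ be constrained. By (5), $y_i^+>a+r$. Moreover $y_i^-\le u-r/n$. Indeed, if $i$ is pulled to the right in the original frame, this is (6). If not, $y_i^-$ is an average of $x_i<u-r$ and of opinions at most $u$. So (E2) also fails for the new frame. Its exit must be (E3), which means that the state leans right.

*Duration.* Each operation (a) shrinks $\mathcal U$, so a round has at most $n$ of them. While $\mathcal U$ is unchanged, there are at most $n$ operations (b) and one operation (c). So a round takes bounded time, and $\ell\le n^2+n$. By (10), each completed round lowers the largest active opinion by at least $rn^{-n^2-n-1}$. The number of rounds is therefore bounded. ∎

**Lemma 8.** *Every frame can be driven to an exit by legal steps in bounded time. In particular, under (4), the controlled system can be frozen from every state in bounded time.*

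*Proof.* We use induction on $|\mathcal Q|$. If $\mathcal Q=\emptyset$, then (E3) holds. Otherwise, reflect the line if necessary so that $|\mathcal P^+|\le|\mathcal P^-|$. By Lemmas 6 and 7, Algorithm 1 stops in bounded time. If the final state is not regular, Lemma 5 completes the proof.

Suppose that it is regular and leans right, with top active cluster $\mathcal U$ at $u$. Then
$$\big(\mathcal P^-\cup(\mathcal Q\setminus\mathcal U),\ \mathcal U,\ \mathcal P^+\big)$$
is a frame whose legal steps are legal for the original one. There is no trust in either direction between $\mathcal U$ and the agents to its left. Under legal steps of the new frame, the members of $\mathcal U$ therefore average only opinions that are at least $u$. They remain at or above $u$, and this absence of trust persists.

In particular, no agent is ever pulled to the left in the new frame. So the mirror image of Lemma 7 applies, whatever the sizes of the parked sets. Run the rightward sweep. If it ends in a state that leans left, then (E3) holds, because no active agent trusts the left parked set. Otherwise Lemma 5 gives an exit of the new frame.

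Finally, any exit so reached is an exit of the original frame. Conditions (E1) and (E2) can only arise on the side of $\mathcal P^+$, which the two frames share. For (E3), the agents of $\mathcal Q\setminus\mathcal U$ still trust only their own clusters. ∎

### 3.4 Design of the control algorithm in higher dimensions

Let $d\ge2$. We use the following approximation theorem of Dudley (1974). There is a constant $\gamma_d$ such that, if a nonempty compact convex set $Z\subset\mathbb R^d$ lies in a ball of radius $\rho$ and $0<\eta\le\rho$, then some intersection of at most $\gamma_d(\rho/\eta)^{(d-1)/2}$ closed half-spaces contains $Z$ and lies within distance $\eta$ of $Z$.

The set $Z$ in the next lemma is a depth region in the sense of Tukey (1975). Part (ii) uses the fact that it lies inside a zonoid trimmed region (Koshevoy and Mosler, 1997).

**Lemma 9.** *Let $v_1,\dots,v_N$ be points of the unit ball that also lie in some ball of radius $\rho$. Let $q\ge k$ be an integer with $N>(d+1)q$, and put*
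$$Z:=\bigcap_{|I|=N-q}\operatorname{conv}\{v_j:j\in I\}.$$

*(i) The set $Z$ is nonempty. For $0<\eta\le\rho$, at most $dq\gamma_d(\rho/\eta)^{(d-1)/2}$ of the points are farther than $\eta$ from $Z$.*

*(ii) Let $z\in Z$, and discard at most $q-k$ of the points. Then some $k$ of the remaining points have a mean within $(d+1)/k$ of $z$.*

*Proof.* (i) Any $d+1$ of the index sets $I$ have a common element, so $Z\ne\emptyset$ by Helly's theorem. Let $H$ be an open half-space disjoint from $Z$. By Helly's theorem again, $H$ and some $d$ of the convex hulls have empty intersection. Each $j$ with $v_j\in H$ is thus missing from one of these $d$ index sets, so $H$ contains at most $dq$ points. Apply this to the complements of the half-spaces in Dudley's theorem.

(ii) A closed half-space containing $z$ contains more than $q$ points, since otherwise one of the hulls would avoid it. So it contains at least $k$ remaining points. Consequently no hyperplane strictly separates $z$ from the means of the $k$-subsets of the remaining points, and $z$ lies in the convex hull of those means.

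It follows that the polytope of weights on the remaining points defined by
$$0\le\lambda_j\le1,\qquad\sum_j\lambda_j=k,\qquad\sum_j\lambda_jv_j=kz$$
is nonempty. At a vertex, at most $d+1$ weights are fractional. Round them to $0$ or $1$ while keeping their sum. This changes $\sum_j\lambda_jv_j$ by at most $d+1$ in norm. ∎

**Lemma 10 (Gathering).** *There is $c_d>0$ with the following property. If $14(d+3)/r\le k\le c_d\theta^{(d-1)/2}n$ and some agent $i_0$ is constrained, then in bounded time we can make $k+2$ agents have diameter at most $r$.*

*Proof.* Take $c_d\le1/2$. Then $i_0$ trusts at least $n-k\ge n/2$ agents. Its confidence ball is covered by $9^d$ balls of radius $r_{i_0}/4$. One of them contains a set $\mathcal W\subseteq\mathcal T_{i_0}$ of $N\ge n/(2\cdot9^d)$ agents. Their present opinions $v_j$ lie in a ball of radius $\min\{R,1\}\le\rho$.

Apply Lemma 9 with $q=3k+2$ and $\eta=r/14$. Since $\rho/\eta=14/\theta$, a small enough $c_d$ ensures that $N>(d+1)q$ and that at least $k+2$ of the $v_j$ lie within $\eta$ of $Z$. The set $Z$ is kept fixed from now on.

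Suppose that at most $k+2$ members of $\mathcal W$ have moved. Any constrained agent trusts all but at most $k$ members of $\mathcal W$, counting itself among the exceptions. So it trusts all the points $v_j$, still occupied by their original agents, except for at most $2k+2=q-k$. By Lemma 9(ii) and (A1), it can move in one step to within
$$\frac{d+1}k+\frac2{k+1}\le\eta$$
of any chosen point of $Z$. We say that it *steers* to that point. Agent $i_0$ can steer whether or not it is constrained. It trusts all unmoved members of $\mathcal W$ at the start, and also whenever it is within $\eta$ of $Z$, because $r_{i_0}/2+\eta\le r_{i_0}$.

Fix $z_0\in Z$. We build a set $\mathcal G\not\ni i_0$, initially empty, of agents within $r/2$ of $z_0$, and stop once $|\mathcal G|\ge k+2$. At every step, each constrained agent other than $i_0$ steers to $z_0$ and is added to $\mathcal G$. Free agents stay, apart from $i_0$ and one *passenger*, which make the following trips.

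Choose a passenger $j\in\mathcal W\setminus\mathcal G$ such that $v_j$ is within $\eta$ of a point $z\in Z$. First $i_0$ steers to $z$, while $j$ stays. Then $i_0$ steers to successive points of the segment $[z,z_0]$, spaced at most $\eta$ apart, while $j$ averages with $i_0$ at each step. If $j$ is ever constrained, it joins $\mathcal G$ by the general rule, and the trip ends.

Otherwise, the distance $e_t$ between the two agents is at most $2\eta$ after the first step, and then satisfies $e_{t+1}\le e_t/2+3\eta$. So $e_t\le6\eta<r$, and $j$ always trusts $i_0$. When $i_0$ has steered to $z_0$, the passenger is within $7\eta=r/2$ of $z_0$, and we add it to $\mathcal G$.

Until we stop, the only members of $\mathcal W$ that have moved are the current passenger and at most $k+1$ members of $\mathcal G$. So steering is always available, and a new passenger can always be found. There are at most $k+2$ trips, each of bounded length. ∎

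### 3.5 Final proofs

**Proof of Theorem 1.** (i) Suppose that $k\ge K$. Since $K<4/r+1$,
$$h=n-1-k-K>\beta n+\frac3r-2>\beta n+1.$$
So (4) holds and Lemma 8 applies. If $k<K$, cover $[-1,1]$ by fewer than $3/r$ intervals of length $r$. One of them contains more than $6/r>k+2$ agents, and Lemma 4 applies. In both cases, Lemma 1 gives (C).

(ii) Put $w:=(\rho+r)/2\in(r,1]$. The hypothesis says that $2w(k-n/2)>rk$. Choose $0<\eta<w-r$ such that
$$(2w-\eta)(k-n/2)\ge(r+\eta)k.$$
Split the agents $2,\dots,n$ into camps of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil-1$. Consider the open set of states in which one camp lies in $(-w,-w+\eta)$, the other lies in $(w-\eta,w)$, and $|x_1|<w-r-\eta$.

In such a state, members of a camp trust nobody outside it, so each camp remains in its interval. Agent 1 trusts everybody, since its distance to each agent is less than $2w-r=\rho\le R$. Its sample contains at least $k-n/2$ members of the right camp. Therefore
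$$x_1(t+1)+w>\frac{r+\eta+(2w-\eta)(k-n/2)}{k+1}\ge r+\eta.$$
The same bound holds for $w-x_1(t+1)$, so the open set is invariant.

Both camps have at least $m$ members, because $k>n/2$. Compare a sample that misses $m$ members of the left camp with one that misses $m$ members of the right camp. The resulting opinions of agent 1 differ by more than $2rm/n$. Hence, at every time, agent 1 jumps by more than $rm/n$ with conditional probability at least $\delta$. Such jumps occur infinitely often a.s., which proves (N). ∎

**Proof of Theorem 2.** (i) Suppose that $k<14(d+3)/r$. Cover the unit ball by at most $(5/r)^d$ balls of radius $r/2$. If $C_d$ is large, one of them contains $k+2$ agents, and Lemma 4 applies.

For larger $k$, apply Lemma 3 with $\mathcal W=\mathcal V$. Either the system freezes or a constrained agent appears. In the latter case, apply Lemma 10 and then Lemma 4. Lemma 1 gives (C).

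(ii) Taking $C_d\ge8^{(d-1)/2}$, we may assume $\theta\le1/8$, since otherwise no $k$ satisfies the hypothesis. Put $w:=\rho/2\ge4r$. Let $e_1,\dots,e_M$ be a maximal set of unit vectors with mutual distances at least $4\sqrt\theta$. Comparing surface areas gives $M\ge c'_d\theta^{-(d-1)/2}$ for some $c'_d>0$.

For large $C_d$, the hypotheses and the inequality $\theta\ge r/2$ give $k\ge\max\{4,4n/M\}$. We can therefore distribute the agents $2,\dots,n$ among $M$ camps, each of size at most $k/2$. At least two camps are nonempty.

Put $f_l(x):=w-\langle x,e_l\rangle$. Consider the states in which:

- all opinions have norm less than $w$;
- camp $l$ is at distance less than $r/4$ from $we_l$, for every $l$;
- $f_l(x_1)>5r/4$ for every $l$.

This set is open and nonempty, since $x_1=0$ is allowed. On camp $l$ we have $0<f_l<r/4$. On every other camp we have $f_l>8\theta w-r/4=15r/4$. Hence no member of a camp trusts an agent outside it, and each camp remains in its convex region. Agent 1 trusts everybody, and at least half of its sample lies outside camp $l$. Thus
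$$f_l(x_1(t+1))\ge\frac{k/2}{k+1}\cdot\frac{15r}4\ge\frac{3r}2,$$
and the set is invariant.

Since $k\le n-2$, agent 1 has two samples that differ by exchanging members of different camps. Its resulting opinions differ by more than $r/(k+1)$. As before, jumps larger than half this amount occur infinitely often a.s. ∎

**Proof of Corollary 1.** Take $R=\max_ir_i\ge2$. Then $R\ge2r$ and $(1+\theta)/2=1/(2-r)$. Agent 1 trusts everybody, so every frozen state is a consensus, and (i) follows from Theorem 1(i). For (ii), the open set in Theorem 1(ii) has positive probability. ∎

## 4 Conclusions

When heterogeneous agents use samples of a fixed size, hearing more people can destroy convergence. For large populations on the line with $R\ge2r$, we found the critical sample size up to an additive constant. Up to that constant, two equal camps with one open-minded agent between them form the worst configuration. With $d\ge2$ topics, many small camps on a sphere can trap such an agent, and the critical fraction drops to order $\theta^{(d-1)/2}$.

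Several questions remain open. We have not found the exact threshold on the line for $R<2r$, nor the constants in higher dimensions. The control time $T$ in (C) is very large and we have not tried to optimize it. It would also be interesting to find the critical sample size for typical initial states, such as independent uniform opinions.
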